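# Error bounds for subset simulation under a small-region condition in place of ergodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset simulation estimates a small failure probability through $m$ nested events, each explored by Markov chains. Its classical error analysis is asymptotic, assumes ergodicity and contains unknown correlation factors. A bound valid for every sample size is derived here for fixed levels, a fixed number of samples per seed, and reversible chains with nonnegative spectrum. Ergodicity is replaced by one inequality: a region holding at most a fraction $1/\Lambda$ of a level may gain weight at the next level only in proportion, with constant $D$, to the probability flow out of it. If the conditional probabilities equal $p_0$ and at least $14D^2m$ steps separate the recorded samples, then $N$ initial samples give a squared coefficient of variation of at most $5\Lambda m/(p_0^2N)$. Neither $\Lambda m$ nor $D^2m$ can be improved in order. The number of failure modes and the weight of the smallest mode do not enter. For Gaussian parameters and conditional sampling, the inequality is proved with constants independent of the dimension in two cases: Lipschitz responses, where the cost involves an explicit ratio of tail probabilities, and Lipschitz responses that are concave on disjoint convex modes whose small weights do not grow.

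*Keywords:* Subset simulation; Markov chain Monte Carlo; Ergodicity; Gaussian isoperimetry; First excursion probability

## 1. Introduction

Let the uncertain parameters $\theta$ of a system have distribution $P$, and let $F$ be the failure region. Reliability analysis asks for

$$P_F=P(\theta\in F). \tag{1}$$

Direct Monte Carlo simulation needs about $1/(P_F\delta^2)$ samples to reach a coefficient of variation (c.o.v.) $\delta$. Subset simulation, introduced by Au and Beck [1], uses events $F_1\supset\dots\supset F_m=F$ and estimates each $P_i=P(F_i|F_{i-1})$ separately. With $N$ samples per level, Propositions 1 and 2 of [1] give a bias $O(1/N)$ and

$$\delta^2\le\sum_{i,j=1}^m\delta_i\delta_j+o(1/N),\qquad \delta_i^2=\frac{1-P_i}{P_iN}(1+\gamma_i). \tag{2}$$

The chains are assumed ergodic, and different chains are treated as uncorrelated. Neither the correlation factors $\gamma_i$ nor the remainder is bounded. The leading term has order $m^2/N$, although the simulations in [1] suggest $m/N$. For disconnected failure regions, Section 7 of [1] argues informally that the method should work if regions of little weight do not become important later. Examples where the method fails are given by Breitung [2].

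Much has been proved since. Fixed-level versions are unbiased [3,4], and central limit theorems hold for fixed and adaptive levels [3,5]. Finite-sample bounds are available under strong mixing [6], a mixing time bound [7] or a spectral gap [8]. These bounds deteriorate when the chains rarely pass between parts of the failure region.

For multimodal problems, Refs. [9,10] require chains that stay within their modes, and Ref. [11] uses a metastable approximation. Ref. [12] treats an idealized chain, as well as Langevin dynamics in a double well with constants that depend on the dimension. Lee and Santana-Gijzen [13] allow free movement between modes. Their sample size is polynomial in the number of modes and in the reciprocal of the smallest weight. In their Remark 2 they ask for bounds in which a small weight matters only if it grows between levels.

This paper gives such a bound for nested events, without requiring any decomposition into modes. The main result, Proposition 2, assumes one inequality on small regions and a sufficient number of steps between recorded samples. It bounds $\delta^2$ for every $N$, with explicit constants, and the chains may be reducible. Proposition 3 turns the informal argument of [1] into a theorem for modes that mix internally. Propositions 4 and 5 prove the inequality in any dimension for two classes of Lipschitz responses of Gaussian parameters, so that no assumption on mixing remains. As in the analysis in [1], the levels are chosen in advance.

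## 2. Basic idea of the analysis

Until Section 6, $P$ is arbitrary. Let $m\ge2$ and $P_F>0$. Integrals and the norm $\|g\|=(\int g^2)^{1/2}$ refer to $P$. Functions on $F_i$ are extended by zero.

For $i<m$, let $K_i$ be a Markov kernel on $F_i$ that is reversible for $P(\cdot|F_i)$ and has nonnegative spectrum. Every reversible kernel, including the modified Metropolis kernel of [1], has this property once it is made to stay put with probability $1/2$. The *flow* out of a region $S\subset F_i$ is

$$J_i(S)=\int_S K_i(\theta,F_i\setminus S)\,P(d\theta).$$

A region is harmful when it is too small to receive samples, exchanges little probability with its surroundings, and gains weight at the next level. The following condition excludes this combination.

**Small-region condition.** There are $Q_1,\dots,Q_m\in(0,1]$ with $Q_m\le P_F$, and $D,\varepsilon>0$, such that for every $i<m$ and every measurable $S\subset F_i$ with $P(S)\le Q_i$,

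$$\frac{Q_i}{Q_{i+1}}\,P(S\cap F_{i+1})\le(1+\varepsilon)P(S)+D\,J_i(S)+\varepsilon Q_m^2. \tag{3}$$

Here $Q_i$ is the size below which a region counts as small, and the terms in $\varepsilon$ are tolerances. A conductance bound would require every small region to have a large flow. Eq. (3) also allows regions with no flow, provided that they shrink as fast as the sequence $Q_i$.

## 3. Subset simulation procedure

Fix integers $N,k\ge1$ and $\nu\ge2$, and put $p_0=1/\nu$.

1. Draw $N$ independent samples from $P$. Those in $F_1$ are the seeds of level 1.
2. For $i=1,\dots,m-1$, start an independent chain with kernel $K_i$ from each seed of level $i$. Record its states after $k,2k,\dots,\nu k$ steps. The recorded states in $F_{i+1}$ are the seeds of level $i+1$.

If level $i$ has $N_i$ seeds, the estimator is

$$\tilde P_F=\frac{N_m}{N\nu^{m-1}}. \tag{4}$$

When $N_m>0$, this is the product of the observed frequencies $N_1/N$ and $N_{i+1}/(\nu N_i)$. The procedure differs from [1] in two respects. Only every $k$th state is recorded. Also, as in generalized splitting [4], the number of samples is fixed per seed rather than per level.

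## 4. Statistical properties of the estimator

### 4.1. Mean and variance

Define

$$A_i=\frac1\nu\sum_{j=1}^{\nu}K_i^{jk},\qquad u_m=\frac{I_F}{P_F},\qquad u_i=A_iu_{i+1}. \tag{5}$$

Then $\int u_i=1$ and $0\le u_i\le1/P_F$. Write $\delta^2=E(\tilde P_F/P_F-1)^2$. Let $N_T$ be the expected number of system analyses, counting one for each initial sample and each chain step. The following facts are standard (compare [3,4]).

**Proposition 1.** *The estimator $\tilde P_F$ is unbiased, and*

$$\delta^2\le\frac{\nu^2}{N}\sum_{i=1}^mp_0^i\|u_i\|^2,\qquad N_T=N\Big(1+k\sum_{i=1}^{m-1}\frac{P(F_i)}{p_0^i}\Big). \tag{6}$$

**Proof.** By invariance and induction, the sum of a function $g\ge0$ over the seeds of level $i$ has mean $N\nu^{i-1}\int_{F_i}g$. Taking $g=1$ gives $N_T$.

Let $W_i$ be the sum of $u_i$ over these seeds, divided by $N\nu^{i-1}$. By Eq. (5), $(W_i)$ is a martingale with mean 1, and $W_m=\tilde P_F/P_F$. Also $\operatorname{Var}W_1=(\|u_1\|^2-1)/N$.

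Given the seeds, the chains are independent. The square of a sum of $\nu$ terms is at most $\nu$ times the sum of their squares. Hence

$$E(W_{i+1}-W_i)^2\le(N\nu^i)^{-2}\,\nu\cdot N\nu^i\|u_{i+1}\|^2 .$$

Summing the variances of the increments proves Eq. (6). □

### 4.2. Bound on the coefficient of variation

**Proposition 2 (main result).** *Suppose that Eq. (3) holds and $k\ge D^2/\varepsilon$. Then $\|u_i\|^2\le(2+e^{14\varepsilon m})/Q_i$ for every $i$. Consequently, for every $N$,*

$$\delta^2\le\frac{\nu^2\,(2+e^{14\varepsilon m})}{N}\sum_{i=1}^m\frac{p_0^i}{Q_i}. \tag{7}$$

*In particular, if $\varepsilon=1/(14m)$ and $k\ge14D^2m$, then*

$$\delta^2\le\frac{5\nu^2}{N}\sum_{i=1}^m\frac{p_0^i}{Q_i}. \tag{8}$$

The proof follows the part of $u_i$ that exceeds $1/Q_i$. Controlling such an excess through flows is an idea familiar from Lovász and Simonovits [14]. The difficulty here is to lose only a factor $1+O(\varepsilon)$ at each level.

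**Proof.** Put $g_i=(u_i-1/Q_i)_+$ and $x_i=\sqrt{Q_i}\,\|g_i\|$. Then $x_m=0$. It suffices to show that

$$x_i\le e^{7\varepsilon}\max(1,x_{i+1}). \tag{9}$$

Indeed, this gives $x_i^2\le e^{14\varepsilon m}$. The pointwise inequality $u_i^2\le g_i^2+2u_i/Q_i$ then bounds $\|u_i\|^2$, and Proposition 1 applies.

Fix $i<m$ and assume $x_i>1$, since otherwise Eq. (9) is trivial. Then $\|g_i\|\ge1$.

*Step 1: reduction to a function with small support.* Let $w=A_ig_i$. The operator $A_i$ is self-adjoint and preserves integrals, so

$$x_i^2=\int g_i\,(Q_iu_i-1)=Q_i\int w\,u_{i+1}-\int w .$$

Let $t$ be the smallest nonnegative number with $P(w>t)\le Q_i$. Since $\int u_{i+1}=1$,

$$\int\min(w,t)=\int_0^tP(w>\tau)\,d\tau\ \ge\ tQ_i\ \ge\ Q_i\int\min(w,t)\,u_{i+1}.$$

With $f=(w-t)_+$, it follows that $x_i^2\le Q_i\int fu_{i+1}-\int f$. Now $u_{i+1}$ vanishes outside $F_{i+1}$ and is at most $g_{i+1}+1/Q_{i+1}$. Therefore

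$$x_i^2\le Q_i\|g_{i+1}\|\,\|fI_{F_{i+1}}\|+\Big[\frac{Q_i}{Q_{i+1}}\int_{F_{i+1}}f-\int f\Big]. \tag{10}$$

Moreover, $P(f>0)\le Q_i$ and $0\le f\le w\le1/Q_m$.

*Step 2: smoothing by the chain.* Let $\mu(d\theta,d\theta')=P(d\theta)K_i(\theta,d\theta')$, a symmetric measure on $F_i\times F_i$. The Dirichlet form of $K_i$ is

$$\mathcal E(h)=\int h\,(h-K_ih)=\int\big(h(\theta)-h(\theta')\big)_+^2\,d\mu .$$

Put $\lambda=\mathcal E(w)/\|w\|^2$. Write $w=K_i^k\psi$, where $\psi=\nu^{-1}\sum_{j=0}^{\nu-1}K_i^{jk}g_i$ satisfies $\|\psi\|\le\|g_i\|$.

The numbers $c_j=\int\psi K_i^j\psi$ are the moments of a measure on $[0,1]$. They are positive because $\int\psi>0$. By the Cauchy–Schwarz inequality, $c_{j+1}/c_j$ is nondecreasing. Hence

$$\frac{\|w\|^2}{\|\psi\|^2}=\frac{c_{2k}}{c_0}\le\Big(\frac{c_{2k+1}}{c_{2k}}\Big)^{2k}=(1-\lambda)^{2k}.$$

Set $z=D\sqrt\lambda$ and $\omega=e^{-z^2/\varepsilon}$. Since $k\lambda\ge z^2/\varepsilon$ and $\mathcal E(f)\le\mathcal E(w)$,

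$$\|f\|\le\|w\|\le\omega\|g_i\|,\qquad D\sqrt{\mathcal E(f)}\le z\,\omega\|g_i\| . \tag{11}$$

*Step 3: use of the small-region condition.* For $h=f$ or $h=f^2$, apply Eq. (3) to $\{h>\tau\}$ and integrate over $0<\tau<\sup h$. Since $Q_m^2\sup h\le1$,

$$\frac{Q_i}{Q_{i+1}}\int_{F_{i+1}}h\le(1+\varepsilon)\int h+D\int\big(h(\theta)-h(\theta')\big)_+d\mu+\varepsilon .$$

By the Cauchy–Schwarz inequality, the last integral is at most $\sqrt{Q_i\mathcal E(f)}$ for $h=f$, and at most $2\|f\|\sqrt{\mathcal E(f)}$ for $h=f^2$. Also $\int f\le\sqrt{Q_i}\|f\|$.

By Eq. (11), the bracket in Eq. (10) is thus at most $(\varepsilon+z)\omega x_i+\varepsilon\le(z\omega+2\varepsilon)x_i$. Similarly,

$$\frac{Q_i}{Q_{i+1}}\|fI_{F_{i+1}}\|^2\le\big[(1+2z)\omega^2+2\varepsilon\big]\|g_i\|^2 .$$

*Step 4: the recursion.* Substitute these bounds in Eq. (10) and divide by $x_i$:

$$x_i\le x_{i+1}\sqrt{(1+2z)\omega^2+2\varepsilon}+z\omega+2\varepsilon .$$

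Using $\sqrt a\le(1+a)/2$ and $\omega\le1$ gives

$$x_i\le\max(1,x_{i+1})\Big[\tfrac12+\tfrac12(1+4z)\omega+3\varepsilon\Big].$$

Finally, $(1+4z)\omega\le\exp(4z-z^2/\varepsilon)\le e^{4\varepsilon}$. The last bracket is therefore at most $e^{4\varepsilon}+3\varepsilon\le e^{7\varepsilon}$, which proves Eq. (9). □

### 4.3. Required number of samples

From now on $\varepsilon=1/(14m)$. Consider the case $P(F_i)=p_0^i$ used in Eq. (36) of [1]. If Eq. (3) holds with $Q_i=p_0^i/\Lambda$ and $k\ge14D^2m$, then

$$\delta^2\le\frac{5\nu^2\Lambda m}{N}. \tag{12}$$

This is the order $m/N$ observed in [1], with all correlations between chains and between levels included. For fixed $p_0$, the expected number of recorded samples needed is $O(\Lambda|\log P_F|^2/\delta^2)$. The expected number of system analyses is at most $k$ times as large.

Appendix A shows that neither $\Lambda m$ nor the number of steps $D^2m$ can be reduced in order under Eq. (3). Fewer steps can suffice under the stronger assumption of a good spectral gap.

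The proof of Proposition 2 is unchanged if $A_i$ is replaced by $K_i^k$. It therefore also applies to the scheme of [3], which resamples exactly $N$ states per level. That scheme has asymptotic relative variance $\sum_i\{P(F_{i-1})\|u_i\|^2-1\}$, where $P(F_0)=1$ [3,5]. This is at most $5\sum_iP(F_{i-1})/Q_i$.

## 5. Disconnected failure regions

Let $B_1,B_2,\dots$ be a countable partition of $F_1$ into modes. The *weight* of mode $l$ at level $i$ is $P(B_l|F_i)$. The chains may pass between modes often, rarely or never.

**Proposition 3.** *Let $P(F_i)=p_0^i$, $\Lambda\ge1$ and $c>0$. Suppose that, for all $l$ and all $i<m$:*

*(a) every $S\subset B_l\cap F_i$, with complement $S'$ in $B_l\cap F_i$, satisfies $\int_SK_i(\theta,S')P(d\theta)\ge c\min\{P(S),P(S')\}$;*

*(b) if $P(B_l|F_i)\le2/\Lambda$, then $P(B_l|F_{i+1})\le P(B_l|F_i)$.*

*Then Eq. (12) holds for $k\ge14\nu^2m/c^2$.*

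**Proof.** Let $S\subset F_i$ have $P(S)\le Q_i=p_0^i/\Lambda$. Let $j_l$ be the flow from $S\cap B_l$ to the rest of $B_l\cap F_i$, so that $\sum_lj_l\le J_i(S)$.

If $S$ fills at most half of $B_l\cap F_i$, then $P(S\cap B_l)\le j_l/c$ by (a). Otherwise the mode has weight at most $2/\Lambda$, and (b) and (a) give

$$P(B_l\cap F_{i+1})\le p_0P(B_l\cap F_i)\le p_0P(S\cap B_l)+j_l/c .$$

Summing over $l$ proves Eq. (3) with $D=\nu/c$. □

There may be infinitely many modes, with arbitrarily small weights. Weights above $2/\Lambda$ may change in any way.

## 6. Gaussian problems in high dimensions

Let $P$ now be standard normal on $\mathbb R^n$. Let $F_i=\{Y>y_i\}$ with $y_1<\dots<y_m=b$, where the response $Y$ is $\sigma$-Lipschitz. Assume $p_0\le1/4$. The letter $C$ denotes constants that depend only on $p_0$.

Write $\Phi$ for the normal distribution function, $\bar\Phi=1-\Phi$, and $T_r(p)=\Phi(\Phi^{-1}(p)-r)$. The Gaussian isoperimetric inequality states that

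$$\pi(S)\le T_r(\pi(S'))\quad\text{if $S'$ contains the open $r$-neighborhood of $S$}. \tag{13}$$

It holds for $\pi=P$ [15], and for $P$ conditioned on any convex set of positive probability [16,17].

The derivative of $T_r$ is $\exp(r\Phi^{-1}(p)-r^2/2)$. Thus $T_r$ is increasing and convex, with slope at most 1 on $[0,1/2]$. Since $T_r(0)=0$,

$$T_r\big(c\,\bar\Phi(x)+\eta\big)\le c\,\bar\Phi(x+r)+\eta \tag{14}$$

whenever $0\le c\le1$, $\eta\ge0$ and $c\bar\Phi(x)+\eta\le1/2$. We also use the log-concavity of $\bar\Phi$ and the standard bounds $x\le-(\log\bar\Phi)'(x)\le x+1$ for $x\ge0$.

### 6.1. Choice of Markov chain

We use conditional sampling [18,19] with a random spread. Fix an integer $M$. At each step, choose $s$ uniformly from $\{2^{-1},\dots,2^{-M}\}$ and propose

$$\theta'=\rho\,\theta+s\,\xi,\qquad\rho=\sqrt{1-s^2},$$

where $\xi$ is standard normal. Accept the proposal if $\theta'\in F_i$, and otherwise stay at $\theta$.

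The proposal operator with correlation $\rho$ is the square of the self-adjoint one with correlation $\sqrt\rho$. Restricting it to $F_i$ and adding the rejection probability preserve positivity. Hence $K_i$ is reversible with nonnegative spectrum. If $J_i^s$ denotes the flow for spread $s$, then $J_i=M^{-1}\sum_sJ_i^s$.

The next lemma is a version of the usual link between isoperimetry and conductance [14].

**Lemma 1.** *Let $S\subset F_i$, and let $B\subset F_i$ have distance at least $\kappa s$ from the complement of $F_i$. There are sets $S^-$ and $S^+$ such that $S^+$ contains the $s/2$-neighborhood of $S^-$, and*

$$P\big(B\cap(S\setminus S^-)\big)+P\big(B\cap(S^+\setminus S)\big)\le9J_i^s(S)+3e^{-\kappa^2/4}. \tag{15}$$

*The last term may be omitted if the rejection probability at spread $s$ is at most $1/6$ throughout $B$.*

**Proof.** Let $v(\theta)$ be the probability that the proposal from $\theta$ lies in $S$. Put $S^-=\{v>2/3\}$ and $S^+=\{v>1/3\}$. Proposals from two points within distance $s/2$ differ in total variation by at most $1/(2\sqrt{2\pi})<1/3$. This proves the inclusion.

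From a point of $B\cap(S^+\setminus S)$ the chain enters $S$ with probability above $1/3$. By reversibility, this set has probability at most $3J_i^s(S)$. From a point of $S\setminus S^-$ with rejection probability at most $1/6$, the chain leaves $S$ with probability at least $1/6$. Such points have probability at most $6J_i^s(S)$.

It remains to bound the part of $B$ where the rejection probability exceeds $1/6$. For $\theta\sim P$, write

$$\theta=\sqrt{\tfrac{1+\rho}2}\,U+\sqrt{\tfrac{1-\rho}2}\,V,\qquad\theta'=\sqrt{\tfrac{1+\rho}2}\,U-\sqrt{\tfrac{1-\rho}2}\,V,$$

with $U,V$ independent and standard normal. Let $h$ be the distance to the complement of $F_i$, truncated at $\kappa s$. Given $U$, the difference $h(\theta)-h(\theta')$ is odd and $\sqrt2s$-Lipschitz in $V$. It has median zero, so Eq. (13) gives

$$\Pr(\theta\in B,\ \theta'\notin F_i)\le\bar\Phi(\kappa/\sqrt2)\le\tfrac12e^{-\kappa^2/4}.$$

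Markov's inequality completes the proof. □

### 6.2. Lipschitz responses

Choose $\beta$ with $\bar\Phi(\beta)\le P_F$, and put

$$\beta_i=\beta-\frac{b-y_i}{\sigma},\qquad Q_i=\bar\Phi(\beta_i),\qquad G=\max_i\frac{Q_i}{Q_{i+1}},\qquad\kappa=6\sqrt{\log\frac{14m}{Q_m}} .$$

The $Q_i$ are the level probabilities of a linear response with slope $\sigma$ and reliability index $\beta$.

**Proposition 4.** *Let $Y$ be any $\sigma$-Lipschitz function on $\mathbb R^n$. Suppose that $Q_1\le1/4$ and $2^M\ge56\,mG\kappa/\min_i(\beta_{i+1}-\beta_i)$. Then Eq. (3) holds with $D=45\kappa GM$. Hence Eq. (8) holds for $k\ge14D^2m$.*

**Proof.** Scale $Y$ so that $\sigma=1$. Fix $i<m$ and $S\subset F_i$ with $P(S)=cQ_i$, where $c\le1$. Put $d=y_{i+1}-y_i$. Since $\beta_1>0$, we have $d\le\beta\le\kappa$.

Let $s_0$ be the power of two in $(d/(2\kappa),d/\kappa]$. Let $j^*=\lceil\log_2(G/\varepsilon)\rceil$, and define

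$$t_j=y_i+2^{-j}d,\qquad s_j=2^{-j}s_0\qquad(0\le j\le j^*).$$

By the assumption on $M$, the spreads $s_1,\dots,s_{j^*}$ are among those used by the chain.

For each $j\ge1$, apply Lemma 1 with $s=s_j$ and $B=\{Y>t_j\}$. Call the two terms on the left of Eq. (15) $\eta_j^-$ and $\eta_j^+$. Divide $[t_j,t_{j-1}]$ into $\lceil4\kappa\rceil$ equal intervals. Their length $r$ is at most $s_j/2$.

For $t\ge t_j$, the $r$-neighborhood of $S^-\cap\{Y>t+r\}$ lies in $S^+\cap\{Y>t\}$. Writing $a(t)=P(S\cap\{Y>t\})$, Eq. (13) gives

$$a(t+r)\le T_r\big(a(t)+\eta_j^+\big)+\eta_j^- . \tag{16}$$

Let $\eta=\lceil4\kappa\rceil\sum_{j=1}^{j^*}(\eta_j^-+\eta_j^+)$. We claim that

$$P(S\cap F_{i+1})\le c\,\bar\Phi(\beta_{i+1}-2^{-j^*}d)+\eta . \tag{17}$$

If $\eta\ge1/4$, this follows from $P(S)\le1/4$. Otherwise start from $a(t_{j^*})\le c\bar\Phi(\beta_i)$ and apply Eqs. (16) and (14) to each interval in turn, up to $t_0=y_{i+1}$. All arguments of $T_r$ remain below $1/2$, and Eq. (17) follows.

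Since $\bar\Phi$ is convex on $[0,\infty)$,

$$\bar\Phi(\beta_{i+1}-2^{-j^*}d)\le Q_{i+1}+2^{-j^*}Q_i\le(1+\varepsilon)Q_{i+1}.$$

The left side of Eq. (3) is therefore at most $(1+\varepsilon)P(S)+G\eta$. By Eq. (15),

$$G\eta\le45\kappa GM\,J_i(S)+15\kappa Gj^*e^{-\kappa^2/4}.$$

Here $j^*\le G/\varepsilon$, $G\le1/(4Q_m)$ and $\kappa e^{-\kappa^2/4}\le2e^{-\kappa^2/8}\le\varepsilon^2Q_m^4$. The last term is thus at most $\varepsilon Q_m^2$. □

The thresholds can be set from $\sigma$ and a lower bound $p_0^m\le P_F$ alone. Take

$$\bar\Phi(\beta_i)=p_0^i,\qquad y_i=b-\sigma(\beta_m-\beta_i). \tag{18}$$

Then $G=\nu$, $\kappa\le C\sqrt m$ and $\beta_{i+1}-\beta_i\ge\log\nu/(\beta_m+1)$. One may choose $M\le C\log m$ and $k\le Cm^2\log^2m$, and Eq. (8) becomes $\delta^2\le5\nu^2m/N$. By Eq. (6), a c.o.v. of at most $\delta\le1$ is reached with

$$N_T\le\frac{C\Lambda m^4\log^2m}{\delta^2},\qquad\Lambda=\max_i\frac{P(Y>y_i)}{p_0^i}. \tag{19}$$

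The dimension does not appear. The factor $\Lambda$ compares the tail of $Y$ with that of the linear response. For a strongly nonlinear response it can be as large as a power of $1/P_F$.

### 6.3. Series systems of convex modes

A parallel system of linear components has a concave response. For such systems, and for disjoint series arrangements of them, the tail ratio in Eq. (19) is not needed.

**Proposition 5.** *Let $Y$ be $\sigma$-Lipschitz and $P(F_i)=p_0^i$. Suppose that $F_1$ is a countable disjoint union of convex sets $B_l$, on each of which $Y$ is concave. Let $\Lambda\ge1$ be such that $P(B_l|F_i)\le4/\Lambda$ implies $P(B_l|F_{i+1})\le P(B_l|F_i)$. Put*

$$d=\min\Big\{1,\ \min_i\frac{y_{i+1}-y_i}{\sigma}\Big\},\qquad L=\log\frac{\Lambda}{d\,P_F}.$$

*If $M\ge C\log(L/d)$ and $k\ge Cm^3LM^2/d^2$, then Eq. (12) holds. For a concave $Y$, one may take $\Lambda=1$.*

**Proof.** Let $S\subset F_i$ have $P(S)\le Q_i=p_0^i/\Lambda$. Put $\alpha=\varepsilon p_0$, $y'=y_i+\alpha(y_{i+1}-y_i)$ and $\kappa=C_1\sqrt L$. Let $s$ be the power of two in $(\alpha d/(2\kappa),\alpha d/\kappa]$. Since $L\ge m$, the assumption on $M$ makes this spread available. Apply Lemma 1 with $B=\{Y>y'\}$.

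Consider a mode for which the convex set $B_l\cap B$ has positive probability, and let $\pi$ be $P$ conditioned on it. Put

$$p=\pi(S),\quad p_*=\min(p,1-p),\quad\eta^-=\pi(S\setminus S^-),\quad\eta^+=\pi(S^+\setminus S).$$

Then

$$p_*\le6(\eta^-+\eta^+)/s . \tag{20}$$

This is clear if $\eta^-+\eta^+\ge p_*/2$. Otherwise Eq. (13) gives $\Phi^{-1}(p+\eta^+)-\Phi^{-1}(p-\eta^-)\ge s/2$. On this interval, $(\Phi^{-1})'(t)\le\sqrt{\pi/2}/\min(t,1-t)\le3/p_*$, where $\pi$ under the root is the number $3.14\ldots$. Eq. (20) follows.

Next let $a(y)=P(B_l\cap\{Y>y\})$. Marginals of log-concave functions are log-concave [20], so

$$a(y')\ge a(y_i)^{1-\alpha}a(y_{i+1})^\alpha. \tag{21}$$

Suppose that $p>1/2$, so that $a(y')\le2Q_i$. Then $a(y_{i+1})\le p_0a(y_i)$. If $a(y_i)\le4Q_i$, this is the hypothesis on weights. If $a(y_i)>4Q_i$, Eq. (21) gives $a(y_{i+1})/a(y_i)\le2^{-1/\alpha}\le p_0$. Using Eq. (21) again,

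$$a(y_{i+1})\le p_0\nu^\alpha a(y')\le p_0(1+\varepsilon)a(y')=p_0(1+\varepsilon)(p+p_*)\,a(y').$$

If $p\le1/2$, then $P(S\cap B_l\cap F_{i+1})\le p_*a(y')$. In both cases,

$$P(S\cap B_l\cap F_{i+1})\le p_0(1+\varepsilon)P(S\cap B_l)+p_*a(y').$$

Sum over $l$ and use Eqs. (20) and (15):

$$\nu P(S\cap F_{i+1})\le(1+\varepsilon)P(S)+\frac{54\nu M}{s}J_i(S)+\frac{18\nu}{s}e^{-\kappa^2/4}.$$

Since $1/s\le28\nu m\kappa/d$, the last term is at most $\varepsilon Q_m^2$ when $C_1$ is large enough in terms of $p_0$. Thus Eq. (3) holds with $D\le Cm\sqrt L\,M/d$. □

## 7. Example: first excursion of a linear system

Let $X(t_j)=a_j\cdot\theta$ be the response of a linear system, with nondecreasing standard deviations $|a_j|$. Put

$$Y=\max_j|a_j\cdot\theta|,\qquad\sigma=\max_j|a_j|,\qquad V=\frac1\sigma\sum_j|a_{j+1}-a_j|.$$

Spectral gaps are of little use here. Even for $Y=|\theta_1|$, the test function $\operatorname{sign}\theta_1$ shows that the gap at a threshold $y>0$ is at most $2\bar\Phi(3y)$.

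**Proposition 6.** *Suppose that $\bar\Phi(b/\sigma)<p_0$. Let $m$ be the least integer with $p_0^m\le\bar\Phi(b/\sigma)$, and use the thresholds of Eq. (18). With suitable $M\le C\log m$ and $k\le Cm\log^2m$, a c.o.v. of at most $\delta\le1$ is reached with*

$$N_T\le C(V+1)\,m^{7/2}\log^2m\,/\,\delta^2. \tag{22}$$

**Proof.** Take $\sigma=1$. We have $P_F\ge\bar\Phi(b)\ge p_0^m$ and $y_i\le\beta_i$.

*Number of steps.* Repeat the proof of Proposition 4 with $\kappa=1+2\log\nu$. There

$$d^2\le d\beta_{i+1}\le\beta_{i+1}^2-\beta_i^2\le2\log\nu,$$

so $d\le\kappa$ and $s_j\beta_{i+1}\le1$. Let $\theta$ belong to the set $B$ used at spread $s=s_j$. Choose $a$ among the vectors $\pm a_l$ with $a\cdot\theta=Y(\theta)$. Since $1-\rho\le s^2$,

$$Y(\theta')-y_i\ge\kappa s-s^2\beta_{i+1}+s\,a\cdot\xi\ge s\,(1+a\cdot\xi).$$

The rejection probability is at most $\bar\Phi(1)<1/6$, so the exponential term in Eq. (15) is absent. Eq. (3) follows with $D=45\kappa\nu M\le C\log m$.

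*Tail ratio.* We use the classical crossing bound of Hotelling [21]. Add an independent normal coordinate to $\theta$, giving $\hat\theta$, and put $e_j=(a_j,\sqrt{1-|a_j|^2})$. These unit vectors satisfy $\sum_j|e_{j+1}-e_j|\le V+1$.

Let $x\ge0$. If $e_j$ and $e_{j+1}$ make an angle $\varphi_j$, polar coordinates in their plane give

$$\Pr(e_j\cdot\hat\theta\le x<e_{j+1}\cdot\hat\theta)\le\frac{\varphi_j}{2\pi}e^{-x^2/2}\le\tfrac14|e_{j+1}-e_j|\,e^{-x^2/2}.$$

The added coordinate is positive with probability $1/2$, and $Y$ involves two signs. Hence $P(Y>x)\le4\bar\Phi(x)+(V+1)e^{-x^2/2}$, and so

$$P(Y>x)\le\big[4+3(V+1)(b+1)\big]\bar\Phi(x)\qquad(x\le b).$$

The case $x<0$ is trivial. By log-concavity, $\bar\Phi(y_i)/\bar\Phi(\beta_i)\le\bar\Phi(b)/\bar\Phi(\beta_m)\le\nu$. Since $b\le C\sqrt m$, we obtain $P(F_i)/p_0^i\le C(V+1)\sqrt m$. Eqs. (6) and (8) with $N=\lceil5\nu^2m/\delta^2\rceil$ give Eq. (22). □

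Consider the oscillator of Example 1 in [1], with impulse response $H$, spectral intensity $S_0$ and duration $T$. Discretize it as

$$X(t_j)=\sqrt{2\pi S_0\Delta t}\,\sum_{l\le j}H(t_j-t_l)\,\theta_l .$$

The variances are nondecreasing. Since $H(0)=0$, the Cauchy–Schwarz inequality gives $|a_{j+1}-a_j|^2\le2\pi S_0\Delta t^2\int_0^T\dot H^2dt$. Also $\sigma^2\to2\pi S_0\int_0^TH^2dt$ as $\Delta t\to0$. Thus $V$ stays bounded, and Eq. (22) holds uniformly as the number of uncertain parameters tends to infinity. When the $a_j$ are known, specialized importance sampling [22] is available. Proposition 6 needs only $\sigma$ and values of $Y$.

## 8. Conclusions

Ergodicity is not needed to control the error of subset simulation with fixed levels. It is enough that each small region either shrinks at a reference rate or exchanges probability with its surroundings. With sufficiently many steps between recorded samples, this gives an explicit bound for every sample size, with the dependence on the number of levels observed in [1]. For the Gaussian problems of Sections 6 and 7, the condition follows from isoperimetry in every dimension.

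The constants have not been optimized. Thresholds selected from the samples of the same run are not covered. Propositions 2 and 3 apply to the modified Metropolis algorithm with holding, but the dimension-free verification of Eq. (3) has been carried out only for conditional sampling.

## Appendix A

Both examples below have $P(F_i)=p_0^i$, and Eq. (3) holds in them without the tolerance terms.

### A.1. The factor $\Lambda m$

Let $\Lambda=2\nu^r$ with $1\le r\le m/2$. Let a region $B$ have weight $\max(2/\Lambda,p_0^{m-i})$ at level $i$, so that it carries all of $F$. Let $K_i$ draw a fresh conditional sample from whichever of $F_i\cap B$ and $F_i\setminus B$ contains the current state.

A set $S$ with $P(S)\le Q_i=p_0^i/\Lambda$ fills at most half of each part. Hence $P(S)\le2J_i(S)$, and Eq. (3) holds with $D=2\nu$.

The seeds in $B$ form a branching process with binomial offspring. At each of the first $m-r$ levels their mean number is $2N/(\nu\Lambda)$. Each such level adds at least $(1-p_0)\nu\Lambda/(2N)$ to the relative variance. Thus, for every $k$,

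$$\delta^2\ge(\nu-1)\Lambda m/(4N).$$

### A.2. The number of steps $D^2m$

Let $D\ge2\nu$ and $k\ge D^2$. Put $\ell=\lceil5\sqrt{\nu k}\rceil$ and $a=D/(2\ell)\le0.1$. Let $\theta$ consist of $m$ independent pairs $(X_j,U_j)$, each uniform on $\mathbb Z_\ell\times[0,1]$. Define

$$h(x)=p_0\big(1+a\cos(2\pi x/\ell)\big),\qquad H_j=\{U_j\le h(X_j)\},\qquad F_i=H_1\cap\dots\cap H_i .$$

The kernel $K_i$ changes only pair $i+1$. It redraws $U_{i+1}$ with probability $1/2$, moves $X_{i+1}$ by $+1$ or $-1$ with probability $1/8$ each, and otherwise stays put. It is reversible with nonnegative spectrum.

Fix all other pairs, and let $e(x)$ be the length of the section of $S$ at $X_{i+1}=x$. Let $v$ be the average of $e(1-e)$, and let $o=\max e-\min e$. Conditionally on the other pairs,

$$J_i(S)\ge\frac v2+\frac o{4\ell},\qquad\nu P(S\cap H_{i+1})\le P(S)+\frac{ao}2+\nu v .$$

The second inequality uses $\min(e,h)\le eh+e(1-e)$. Hence Eq. (3) holds with $Q_i=p_0^i$ and the given $D$.

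Here $u_i=\nu^iI_{F_i}\prod_{j>i}g(X_j,U_j)$, where $g$ results from applying the averaged kernel of Eq. (5), on a single pair, to $\nu I_{\{U\le h(X)\}}$. The function $\cos(2\pi x/\ell)$ is an eigenfunction with eigenvalue $\lambda\ge1-\pi^2/(2\ell^2)$, so $\lambda^{2\nu k}\ge0.6$. Projecting $g$ on this function and on the constants gives

$$\|g\|^2\ge1+0.3a^2\ge1+\frac{D^2}{480\nu k}.$$

The last step of a chain at level $i$ redraws $U_{i+1}$ with probability $1/2$. Given the seed, the number of recorded states in $H_{i+1}$ therefore has variance at least $\frac12\min_xh(1-h)\ge p_0/5$. For the martingale of Proposition 1 this yields

$$E(W_{i+1}-W_i)^2\ge\frac{\|g\|^{2(m-i-1)}}{5N},\qquad\operatorname{Var}W_1\ge\frac{\|g\|^{2(m-1)}}N .$$

Consequently,

$$\delta^2\ge\frac1{5N}\sum_{j=0}^{m-1}\Big(1+\frac{D^2}{480\nu k}\Big)^j .$$

A guarantee $\delta^2=O(m/N)$ under Eq. (3) thus requires $k$ to be at least of order $D^2m$. The exponential factor in Eq. (7), taken with $\varepsilon=D^2/k$, is also correct up to the constant in the exponent.
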